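\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Band}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Curve values needed for the FLR model]{Multilevel Nystr\"om Subsampling and the Number of Curve Values Needed for Functional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel methods for functional linear regression start from integrals of the predictor curves, and these integrals must be computed from values of the curves. We determine how many values are needed in the worst case. Assume a fourth moment condition and a source condition of order $s\in[0,\frac12]$. Let $a$, $c$ and $b$ be the eigenvalue decay exponents of the kernel operator $T$, the unknown covariance operator $C$, and $T^{1/2}CT^{1/2}$. Then the minimax prediction rate for $n$ fully observed curves is attained from an average of order
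\[
n^{\frac{b-\min(a,c)}{c(1+b+2sb)}}
\]
exact values per curve, with an extra factor $\log^3 n$ if $a=c>1$. No algorithm can use a smaller order, even if it chooses the points adaptively. This lower bound holds for every nonzero bounded kernel if $a\ge c$, and for kernels of Sobolev type otherwise.

The upper bound needs neither smoothness of the curves nor alignment of $T$ and $C$. A Nystr\"om subsample is read densely, and it tells us where to read the remaining curves. Fixing the points in advance costs a power of $n$ if $c>1$, and so does reading all curves equally often if $a,c>1$. We also treat noisy values, and we obtain the optimal order of the total running time for a class of H\"older processes on an interval.
\end{abstract}

\keywords{Functional linear regression, reproducing kernel Hilbert space, Nystr\"om subsampling, multilevel Monte Carlo, sampling design, minimax rate}
\maketitle

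\section{Introduction}
The functional linear regression (FLR) model relates a scalar response $Y$ to a random curve $X$ through
\begin{equation}\label{model}
Y=\int_S X(t)\beta^*(t)\,dt+\epsilon .
\end{equation}
Here $S\subset\R^d$ is compact, the slope function $\beta^*$ is unknown, and the noise $\epsilon$ is centred and independent of $X$. Regularization in a reproducing kernel Hilbert space (RKHS) estimates $\beta^*$ at the minimax rate from $n$ independent copies of $(X,Y)$ \cite{YuanCai,CaiYuan,Zhang}. The kernel integral operator $T$ need not commute with the covariance operator $C$. If the eigenvalues of $\Lambda=T^{1/2}CT^{1/2}$ decay like $j^{-b}$ and $\beta^*$ lies in the range of $T^{1/2}\Lambda^s$, the optimal squared prediction error has order
\[
n^{-\frac{\alpha}{\alpha+1}},\qquad \alpha:=b(1+2s).
\]
Gupta and Sivananthan \cite{GS} asked whether this rate survives a reduction of the cubic cost of the kernel method. They analysed a Nystr\"om estimator that is built on $m$ subsampled curves and takes $O(m^2n)$ operations.

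That count begins once the entries of the kernel matrix are available. In the FLR model each entry is a double integral involving two curves, and a curve is accessible only through its values. There is therefore a more basic cost, namely the total number $N$ of values $X_i(t)$ that are read. It bounds the running time of every method from below. When the values are measurements, it is also the cost of the experiment.

We find the minimax rate as a function of $n$ and $N$. Let the eigenvalues of $T$ and $C$ decay with exponents $a\ge1$ and $c\ge1$, and put
\begin{equation}\label{gamma}
\gamma:=1+\frac{b-\min(a,c)}{c}=\max\Big\{\frac bc,\ 1+\frac{b-a}{c}\Big\}.
\end{equation}
Under the assumptions of Section~\ref{main}, which include $0\le s\le\frac12$ and a fourth moment condition, the rate from exact values is
\[
n^{-\frac{\alpha}{\alpha+1}}+N^{-\frac{\alpha}{\alpha+\gamma}},
\]
up to a logarithmic factor when $a=c>1$.

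The design that attains this rate is uneven, for the following reason. When $T$ and $C$ are not aligned, a smooth function $u$ can have a score $\int Xu$ of very small variance. Such a score requires an accurate quadrature. The decay of the eigenvalues of $T$ implies that there are few such directions, so a small fraction of the curves is enough to fit them. The other directions are numerous and need all the curves, but they tolerate a coarser quadrature. Which direction is of which kind depends on the unknown $C$. We learn this, and the quadrature rules themselves, from a Nystr\"om subsample.

\subsection{Related work}
Nystr\"om regularization was analysed in \cite{Rudi15} for classical learning problems and in \cite{GS} for the FLR model. Lower bounds on the number of kernel matrix entries appear in \cite{CMS,FWY}. All of these works take an entry as given.

Discretely observed curves are studied in \cite{CKS,ZYZ,Sph}, among other papers. The closest result is that of Yan and Yao \cite{YanYao}. They obtain minimax rates when all curves are observed, with noise, at a comparable number of independent random points. Here the design is part of the algorithm, and the values may be exact. The exponent $\gamma$ and the gain from an uneven design belong to this regime. Both disappear when the measurement noise has fixed size.

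In finite dimensions, regression from a few attributes per example was studied in \cite{CSS,HK}, and with sampling probabilities learned from the data in \cite{KS}. From this literature we take the use of two independent sets of attributes to estimate a gradient without bias. Several other ingredients are also borrowed. Spending fewer samples on finer discretizations is the principle of multilevel Monte Carlo \cite{Heinrich,Giles}. Our reconstruction of a curve is the algorithm of Krieg \cite{Krieg}, which refines \cite{WW}, run here on subspaces spanned by sampled curves. The trace recursion for these subspaces is modelled on the analysis of randomly pivoted Cholesky \cite{CETW}. A subsample serves as a preconditioner in \cite{Falkon}, and geometrically growing batches are used in \cite{FGKS}.

\subsection{Contributions}
The following statements hold under Assumptions~\ref{as1}--\ref{as4} and concern the worst case over the laws that satisfy them.
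\begin{itemize}[label={},leftmargin=1em]
\item \textbf{Optimal rates:} Theorem~\ref{thm:main} gives upper and lower bounds for all $n$, $N$ and all levels $\varsigma\in[0,1]$ of Gaussian measurement noise. For kernels of Sobolev type (Assumption~\ref{as5}) they match up to constants, apart from a logarithmic factor when $a=c>1$. The lower bound allows adaptive choices and unlimited computation.
\smallskip
\item \textbf{Structure of optimal designs:} Our estimator collects its data in two stages. For exact values, Theorem~\ref{thm:design} shows that one stage is polynomially more expensive if $c>1$. The same is true of a common number of values per curve if $a,c>1$.
\smallskip
\item \textbf{Computational efficiency:} For $s=0$, H\"older processes on an interval and sufficiently smooth kernels, Theorem~\ref{thm:time} gives the optimal order of the total running time, integrals included. For the kernel in the experiment of \cite{GS} and curves as regular as Brownian motion, it is $n^{9/7}$.
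\end{itemize}

Section~\ref{prelim} describes the cost model and the estimator. Section~\ref{main} contains the assumptions, the main theorems and their proofs. The lemmas used there are proved in Section~\ref{supp}. Section~\ref{example} deals with running time.

\subsection{Notations}
For a positive compact operator $B$, let $\tau_1(B)\ge\tau_2(B)\ge\cdots$ be its eigenvalues, and let
\[
\tail_q(B):=\sum_{j>q}\tau_j(B)=\min_P\tr\big((I-P)B\big),
\]
where $P$ ranges over orthogonal projections of rank at most $q$. The order of self-adjoint operators is denoted by $\preceq$, and the Euclidean norm by $|\cdot|$. We write $x\lesssim y$ if $x\le Ky$, where $K$ depends only on the kernel, on the constants in the assumptions and on the confidence level $\delta$. We write $x\asymp y$ if $x\lesssim y\lesssim x$.

\section{Preliminaries}\label{prelim}
We scale $S$ to have volume one. The process $X$ is jointly measurable, $\E\|X\|_{L^2}^2<\infty$, and $C=\E[X\otimes X]$. Let $\Hs$ be a separable RKHS on $S$ whose kernel $k$ is measurable and satisfies $k(t,t)\le\kappa$. Write $k_t=k(t,\cdot)$, and let $J:\Hs\to L^2(S)$ be the inclusion. We assume that $T=JJ^*$ is nonzero. Put
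\[
Z:=J^*X,\qquad A:=J^*CJ=\E[Z\otimes Z].
\]
By the polar decomposition of $J$, the operators $A$ and $\Lambda$ have the same nonzero eigenvalues. For the same reason, $T^{1/2}\Lambda^s$ and $JA^s$ map centred balls of equal radius onto the same set. The prediction error of an estimator $\hat\beta$ is
\[
\Err(\hat\beta):=\|C^{1/2}(\hat\beta-\beta^*)\|_{L^2}^2 .
\]

Fix $\varsigma\in[0,1]$. A \emph{reading} specifies $i\le n$ and $t\in S$, and returns $X_i(t)+\varsigma\zeta$ with a fresh standard normal $\zeta$. Thus $\varsigma=0$ means exact values. An \emph{algorithm} is a measurable, possibly randomized rule that sees $Y_1,\dots,Y_n$, makes at most $N$ readings, and returns $\hat\beta\in L^2(S)$. Each reading may depend on everything seen before. The algorithm knows $k$, $\varsigma$ and the constants in the assumptions, but it does not know $C$.

We shall use one quadrature rule repeatedly. Equip $\R^G$ with the inner product $\ip{w}{f}_G=G^{-1}\sum_g w(g)f(g)$. Given vectors $f_j\in\R^G$, $j\in\Band$, draw $g_1,\dots,g_p$ independently with probabilities $\pi(g)\propto\sum_jf_j(g)^2$. For $w\in\R^G$ let
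\[
\mathcal Qw:=\frac1p\sum_{i=1}^p\frac{w(g_i)}{\pi(g_i)}\,\mathbf 1_{\{g_i\}} .
\]
We call $\mathcal Q$ the \emph{$p$-point rule for $(f_j)$}, and we set $\mathcal Q=0$ if all $f_j$ vanish. The first two moments of a single draw give
\begin{equation}\label{quad}
\E\ip{\mathcal Qw}{f_j}_G=\ip{w}{f_j}_G,\qquad
\sum_{j\in\Band}\Var\ip{\mathcal Qw}{f_j}_G\le\frac{\|w\|_G^2}{p}\sum_{j\in\Band}\|f_j\|_G^2 .
\end{equation}

\subsection{Multilevel Nystr\"om estimator}\label{estimator}
The estimator has a resolution parameter $D=2^L$, with $L\ge1$, and a large constant $K_0\ge1$. Put
\[
\lambda=D^{-b},\qquad \rho=\lambda^{1+2s}=D^{-\alpha},\qquad G=\lceil1/\rho\rceil,\qquad m=\lceil K_0D^\gamma\rceil .
\]

\emph{The pool.} Draw $t_1,\dots,t_G$ independently and uniformly from $S$. All readings are made at these points. To each curve we attach the vector $W\in\R^G$ of its potential readings, $W(g)=X(t_g)+\varsigma\zeta_g$. A coordinate of $W$ is read when it is first needed and is then stored. Define $J_G:\Hs\to\R^G$ by $(J_Gf)(g)=f(t_g)$. Let $\Hs_G$ be the span of $k_{t_1},\dots,k_{t_G}$, and put $Z_G=J_G^*W\in\Hs_G$.

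\emph{First stage.} Read all coordinates of $W_1,\dots,W_m$. These $m$ curves are the Nystr\"om subsample. Let $P_q$ be the orthogonal projection of $\R^G$ onto the span of $W_1,\dots,W_q$. Define
\[
B:=\frac1m\sum_{i=1}^mJ_G^*W_i\otimes J_G^*W_i+\lambda I,\qquad \|f\|_B^2:=\ip{f}{Bf}_{\Hs}.
\]
Choose a $B$-orthonormal basis $u_1,u_2,\dots$ of $\Hs_G$ such that the vectors $J_Gu_j$ are orthogonal and the numbers $\mu_j:=\|J_Gu_j\|_G^2$ are nonincreasing.

If $a>1$, the \emph{levels} are $l=0,\dots,L$, and we split the indices of the basis into bands
\[
\Band_l=\{j:2^l\le j<2^{l+1}\}\quad(l<L),\qquad \Band_L=\{j:j\ge2^L\}.
\]
If $a=1$, the only level is $l=L$, and $\Band_L$ contains all indices. For each level put
\[
x_l=D^b2^{-al},\qquad r_l=\lfloor\log_2x_l^{1/c}\rfloor,\qquad p_l=\lceil x_l^{1/c}+\varsigma^2x_l\rceil,
\]
\[
w_l=2^{-\omega l}+2^{-\omega(L-l)}+(L+1)^{-2}.
\]
Here $\omega$ is half the smallest nonzero number among $1$, $a-1$ and $|1-a/c|$. Note that $1\le2^{r_l}\le m$.

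\emph{Reading a curve at level $l$.} Start from $\hat W_{-1}=0$. For $r=0,\dots,r_l$ set
\begin{equation}\label{recon}
\hat W_r=\hat W_{r-1}+P_{2^r}\mathcal Q_r(W-\hat W_{r-1}),
\end{equation}
where $\mathcal Q_r$ is the $\lceil2^{r+c}\rceil$-point rule for an orthonormal basis of the range of $P_{2^r}$. Then set
\[
\tilde W=\hat W_{r_l}+\mathcal Q(W-\hat W_{r_l}),
\]
where $\mathcal Q$ is the $p_l$-point rule for $(J_Gu_j)_{j\in\Band_l}$. Finally read $W(g_0)$ for a uniformly distributed index $g_0$. All these draws are independent, and they are renewed for each curve. The number of readings is $O(p_l)$.

\emph{Second stage.} Let $\beta_0=0$ and $H=\lceil\log_2(1/\rho)\rceil$. At step $i=1,\dots,H$, read $n_{il}=\lceil2^{i+l}/w_l\rceil$ unused curves at each level $l$. For $j\in\Band_l$ let $\hat\theta_j$ be the average, over these curves, of
\begin{equation}\label{summand}
\big(Y-W(g_0)\beta_{i-1}(t_{g_0})\big)\,\ip{\tilde W}{J_Gu_j}_G .
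\end{equation}
Update by
\begin{equation}\label{update}
\tilde\beta_i=\beta_{i-1}-\lambda B^{-1}\beta_{i-1}+\sum_j\hat\theta_ju_j,\qquad \beta_i=\Pi_i\tilde\beta_i,
\end{equation}
where $\Pi_i$ is the spectral projection of $B$ for the interval $[K_02^{-i},\infty)$. The estimator is $\hat\beta=\beta_H\in\Hs_G$.

The sampling probabilities of the second stage depend only on the first stage. All its points can therefore be drawn at once, without looking at the responses.

\section{Main Results}\label{main}
We fix the kernel and a constant $M\ge3$, and we suppose that $\E\epsilon^2\le M$.

\begin{assumption}\label{as1}
For some $s\in[0,\frac12]$ we have $\beta^*=T^{1/2}\Lambda^sh$ with $\|h\|_{L^2}\le M$.
\end{assumption}
Accordingly we identify $\beta^*$ with an element $A^sh'$ of $\Hs$, where $\|h'\|_\Hs\le M$.

\begin{assumption}\label{as2}
$\tau_j(\Lambda)\le Mj^{-b}$ for all $j\ge1$.
\end{assumption}

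\begin{assumption}\label{as3}
$\E\ip{X}{f}_{L^2}^4\le M\big(\E\ip{X}{f}_{L^2}^2\big)^2$ for all $f\in L^2(S)$.
\end{assumption}
These are the source condition, the upper eigenvalue bound and the moment condition of \cite{GS}. Centred Gaussian processes satisfy Assumption~\ref{as3}.

\begin{assumption}\label{as4}
There are $a,c\ge1$ with $a+c\le b$ such that, for all $q\ge0$,
\[
\tail_q(T)\le M(q+1)^{1-a},\qquad \tail_q(C)\le M(q+1)^{1-c}.
\]
\end{assumption}
For $a=c=1$ this only bounds the two traces, which are finite in any case. The tail bounds imply $\tau_j(T)\lesssim j^{-a}$ and $\tau_j(C)\lesssim j^{-c}$. Since $\tau_{2j-1}(\Lambda)\le\tau_j(T)\tau_j(C)$, the requirement $a+c\le b$ loses no generality. It gives $2\le\gamma\le b\le\alpha$.

Let $\mathcal P$ be the class of laws \eqref{model} that satisfy Assumptions~\ref{as1}--\ref{as4} with given $s,a,b,c,M$. Part of the lower bound uses a further property of the kernel.

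\begin{assumption}\label{as5}
There is $c_0>0$ such that, for every $q\ge1$, one can find unit vectors $\phi_1,\dots,\phi_q\in L^2(S)$ with disjoint supports whose span satisfies $\ip{f}{Tf}_{L^2}\ge c_0q^{-a}\|f\|_{L^2}^2$.
\end{assumption}
The Sobolev space $H^r([0,1]^d)$, $r>d/2$, has this property with $a=2r/d$. Indeed, on the span of $q$ disjoint translates of a smooth bump of width $\asymp q^{-1/d}$ we have $\|f\|_\Hs^2\lesssim q^a\|f\|_{L^2}^2$. It remains to use the inequality $\|f\|_{L^2}^4\le\ip{f}{Tf}_{L^2}\|f\|_\Hs^2$.

\begin{theorem}\label{thm:main}
For $n,N\ge1$ and $\varsigma\in[0,1]$ put
\[
\Phi:=n^{-\frac{\alpha}{\alpha+1}}+N^{-\frac{\alpha}{\alpha+\gamma}}+\Big(\frac{\varsigma^2}{N}\Big)^{\frac{\alpha}{\alpha+b}} .
\]
\begin{enumerate}[label=(\alph*)]
\item\label{a} For every $\delta\in(0,1)$ there is a two-stage algorithm, using at most $n$ curves and $N$ readings, with the following property. For every law in $\mathcal P$, with probability at least $1-\delta$,
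\[
\Err(\hat\beta)\lesssim\Phi,\qquad \|\hat\beta-\beta^*\|_\Hs^2\lesssim\Phi^{\frac{2s}{1+2s}} .
\]
If $a=c>1$, this holds with $N/\log^3(2N)$ in place of $N$ in the second term of $\Phi$.
\item\label{b} Let Assumption~\ref{as5} hold. For every algorithm there is a law in $\mathcal P$, with Gaussian $X$, under which $\Err(\hat\beta)\gtrsim\Phi$ with probability at least $\frac14$. Without Assumption~\ref{as5}, the same is true with $\Phi$ replaced by
\[
N^{-\frac{\alpha}{\alpha+b/c}}+(\varsigma^2/N)^{\frac{\alpha}{\alpha+b}} .
\]
\end{enumerate}
\end{theorem}

We say that a sequence of algorithms \emph{attains the full-data rate} on a class if, for some $K$ independent of $n$, it satisfies $\Err(\hat\beta)\le Kn^{-\alpha/(\alpha+1)}$ with probability greater than $\frac34$ under every law of the class. Since $\gamma=b/c$ when $a\ge c$, Theorem~\ref{thm:main} has the following consequence.

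\begin{corollary}\label{cor}
Let $\varsigma=0$ and $N^*:=n^{\frac{\alpha+\gamma}{\alpha+1}}$. The full-data rate on $\mathcal P$ is attained with $O(N^*)$ readings, or with $O(N^*\log^3n)$ readings if $a=c>1$. If $a\ge c$ or Assumption~\ref{as5} holds, attaining it requires at least a constant times $N^*$ readings.
\end{corollary}

If nothing is assumed about $T$ and $C$ separately, then $a=c=1$ and $N^*=n^{(\alpha+b)/(\alpha+1)}$ for every kernel. For $s=0$ and large $b$ this is almost $n^2$. As soon as $b>3$, it exceeds the count $m^2n$ for a subsample of the size $n^{1/(\alpha+1)}$ of the effective dimension.

\begin{theorem}\label{thm:design}
For each algorithm of either kind below there is a law in $\mathcal P$ under which the stated bound holds with probability at least $\frac14$.
\begin{enumerate}[label=(\roman*)]
\item If all $N$ readings are specified before any of them is returned, then $\Err(\hat\beta)\gtrsim N^{-\frac{\alpha}{\alpha+b}}$.
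\item If each curve is read at most $p\ge1$ times, possibly adaptively, then $\Err(\hat\beta)\gtrsim(np^c)^{-\frac{\alpha}{\alpha+b}}$.
\end{enumerate}
\end{theorem}

To attain the full-data rate on $\mathcal P$, a one-stage design thus needs order $n^{1+\frac{b-1}{\alpha+1}}$ readings. A design that reads all curves equally often needs order $n^{1+\frac{b-1}{c(\alpha+1)}}$. The first number exceeds $N^*$ by a power of $n$ if $c>1$, and the second does so if $a,c>1$.

\subsection{Proof of part \ref{a}}
\begin{proof}
We show that the estimator of Section~\ref{estimator} has error $\lesssim\rho$, and then choose $D$.

\medskip\noindent\emph{Cost.} For $e\in\{1,\,1-a/c,\,1-a\}$, the choice of the weights gives
\[
\sum_{l=0}^L\frac{2^{el}}{w_l}\lesssim
\begin{cases}D^e,&e>0,\\ L^3,&e=0,\\ 1,&e<0.\end{cases}
\]
Moreover $\sum_in_{il}\lesssim D^\alpha2^l/w_l$. Hence the estimator uses $O(D^{\alpha+1})$ curves. The number of readings is at most a constant times
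\begin{equation}\label{cost}
mG+D^\alpha\sum_l\frac{D^{b/c}2^{l(1-a/c)}+\varsigma^2D^b2^{l(1-a)}}{w_l}
\lesssim D^{\alpha+\gamma}+\varsigma^2D^{\alpha+b}.
\end{equation}
If $a=c>1$, the first term on the right must be multiplied by $L^3$. No logarithm arises for $a=1$, because the sum then has the single term $l=L$ and $w_L\ge1$.

\medskip\noindent\emph{First stage.} Define
\[
C_G=\E[W\otimes W\mid\text{pool}],\qquad A_G=J_G^*C_GJ_G,\qquad B_G=A_G+\lambda I,
\]
and $\eta=\E[\|Z_G-Z\|_\Hs^2\mid\text{pool}]$. Let $F_r$ be the quadratic forms of Lemma~\ref{lem:recon}, and put
\[
e_l=\E[F_{r_l}(W)\mid\text{first stage}],\qquad z_l=\frac{e_l}{2^lp_l}\sum_{j\in\Band_l}\mu_j .
\]
Since $B\succeq\lambda I$, the min--max principle gives $\mu_j\le\tau_j(J_G^*J_G)/\lambda$. Lemma~\ref{lem:pool}(ii) then yields $\E\sum_{j\in\Band_l}\mu_j\lesssim2^lx_l$. This covers the case $a=1$, where $2^Lx_L=1/\lambda$. Lemma~\ref{lem:recon} gives
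\[
\E e_l\lesssim x_l^{1/c-1}+\varsigma^2\le p_l/x_l .
\]
By the Cauchy--Schwarz inequality, $\E\sqrt{z_l}\lesssim1$. Therefore
\[
\E\Big(\sum_lw_lz_l\Big)^{1/2}\le\sum_l\sqrt{w_l}\,\E\sqrt{z_l}\lesssim1 .
\]
By Markov's inequality and Lemma~\ref{lem:pool}, with probability at least $1-\delta/4$,
\begin{equation}\label{good1}
\eta\lesssim\rho,\qquad \tr C_G\lesssim1,\qquad \sum_lw_l(1+z_l)\lesssim1 .
\end{equation}
The constants here do not depend on $K_0$.

Fix a pool for which $\eta\lesssim\rho$, and recall that $\rho\le\lambda$. We have $A\preceq2A_G+2\eta I$ and
\[
\tail_D(A_G)\le2\tail_D(A)+2\eta\lesssim D\lambda .
\]
Consequently
\begin{equation}\label{compare}
A+\lambda I\preceq KB_G,\qquad \tr(B_G^{-1}A_G)\le D+\lambda^{-1}\tail_D(A_G)\lesssim D,
\end{equation}
with $K\lesssim1$. By Lemma~\ref{lem:pool}(i), conditionally on the pool,
\[
\E\big\|B_G^{-1/2}(B-B_G)B_G^{-1/2}\big\|_{\mathrm{HS}}^2
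\le\frac1m\E\|B_G^{-1/2}Z_G\|_\Hs^4\lesssim\frac{D^2}{m}\le\frac1{K_0}.
\]
If $K_0$ is large, then outside a further event of probability $\delta/4$,
\begin{equation}\label{good2}
\tfrac45B_G\preceq B\preceq\tfrac65B_G .
\end{equation}

From now on we condition on a first stage that satisfies \eqref{good1} and \eqref{good2}. Then $I-B^{-1}B_G$ has norm at most $\frac14$ with respect to $\|\cdot\|_B$. We also have
\begin{equation}\label{band}
\sum_{j\in\Band_l}\ip{u_j}{A_Gu_j}_\Hs\lesssim2^l .
\end{equation}
For $l<L$ this holds because each term is at most $\frac54$. For $l=L$ the sum is at most $\tr(B^{-1}A_G)\lesssim D$.

\medskip\noindent\emph{Decomposition of one step.} Condition also on $\beta_{i-1}$. Given $(X,W,Y)$, the two factors in \eqref{summand} are independent. By \eqref{quad}, their means are $Y-\ip{Z_G}{\beta_{i-1}}_\Hs$ and $\ip{Z_G}{u_j}_\Hs$. Since $Y=\ip{Z}{\beta^*}_\Hs+\epsilon$, we get
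\[
\E\hat\theta_j=\ip{A_G(\beta^*-\beta_{i-1})+f_0}{u_j}_\Hs,\qquad f_0:=\E\big[\ip{Z-Z_G}{\beta^*}_\Hs Z_G\big].
\]
For $f\in\Hs_G$ we have $\sum_j\ip{f}{u_j}_\Hs u_j=B^{-1}f$. Thus \eqref{update} gives
\begin{equation}\label{decomp}
\tilde\beta_i-\beta^*=(I-B^{-1}B_G)(\beta_{i-1}-\beta^*)
+\underbrace{B^{-1}(f_0-\lambda\beta^*)}_{\textit{Term-1}}
+\underbrace{\sum_j(\hat\theta_j-\E\hat\theta_j)u_j}_{\textit{Term-2}} .
\end{equation}

\noindent\emph{Estimation of Term-1.} For every $f\in\Hs$,
\[
\ip{f_0}{f}_\Hs^2\le\eta\|\beta^*\|_\Hs^2\ip{f}{A_Gf}_\Hs\lesssim\rho\|f\|_B^2 .
\]
Hence $\|B^{-1}f_0\|_B^2\lesssim\rho$. By \eqref{compare}, \eqref{good2} and $s\le\frac12$,
\[
\|\lambda B^{-1}\beta^*\|_B^2\lesssim\lambda^2\|(A+\lambda I)^{-1/2}A^sh'\|_\Hs^2\lesssim\lambda^{1+2s}=\rho .
\]

\noindent\emph{Estimation of Term-2.} Consider one curve read at level $l$. Given $(X,W)$, the second moment of the first factor in \eqref{summand} is at most
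\[
U_1:=2M+2\ip{X}{\beta^*}_{L^2}^2+2\kappa\|\beta_{i-1}\|_\Hs^2\|W\|_G^2 .
\]
By \eqref{quad} and Lemma~\ref{lem:recon}, the second moments of the other factor, summed over $j\in\Band_l$, are at most
\[
U_2:=\sum_{j\in\Band_l}\ip{W}{J_Gu_j}_G^2+\frac{F_{r_l}(W)}{p_l}\sum_{j\in\Band_l}\mu_j .
\]
Assumption~\ref{as3}, Lemma~\ref{lem:pool}(i) and \eqref{good1} give $(\E U_1^2)^{1/2}\lesssim1+\|\beta_{i-1}\|_\Hs^2$. As $U_2$ is a nonnegative quadratic form in $W$, Lemma~\ref{lem:pool}(i) and \eqref{band} give
\[
(\E U_2^2)^{1/2}\lesssim\E U_2\lesssim2^l(1+z_l).
\]
The variances of the $\hat\theta_j$, $j\in\Band_l$, add up to at most $\E[U_1U_2]/n_{il}$. The $u_j$ are $B$-orthonormal, so the Cauchy--Schwarz inequality and \eqref{good1} yield
\[
\E\|\textit{Term-2}\|_B^2\lesssim(1+\|\beta_{i-1}\|_\Hs^2)\sum_l\frac{2^l(1+z_l)}{n_{il}}\lesssim2^{-i}(1+\|\beta_{i-1}\|_\Hs^2).
\]

\medskip\noindent\emph{The recursion.} Let $\Delta_i=\E\|\beta_i-\beta^*\|_B^2$, given the first stage. Term-2 is centred, so \eqref{decomp} implies
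\[
\E\|\tilde\beta_i-\beta^*\|_B^2\le\tfrac18\Delta_{i-1}+K_1\rho+K_12^{-i}\big(1+\E\|\beta_{i-1}\|_\Hs^2\big),
\]
where $K_1\lesssim1$ does not depend on $K_0$. The definition of the projections $\Pi_i$ gives
\begin{align*}
\|\beta_i-\beta^*\|_B^2&\le\|\tilde\beta_i-\beta^*\|_B^2+K_02^{-i}\|\beta^*\|_\Hs^2,\\
\|\beta_{i-1}\|_\Hs^2&\le2\|\beta^*\|_\Hs^2+2^iK_0^{-1}\|\beta_{i-1}-\beta^*\|_B^2 .
\end{align*}
The second line uses $\beta_{i-1}=\Pi_{i-1}\beta^*+\Pi_{i-1}(\beta_{i-1}-\beta^*)$. Now fix $K_0\ge8K_1$ large enough for \eqref{good2}. Then
\[
\Delta_i\le\tfrac14\Delta_{i-1}+K_2(\rho+2^{-i})
\]
with $K_2\lesssim1$. Also $\Delta_0=\|\beta^*\|_B^2\lesssim1$. Hence $\Delta_H\lesssim\rho+2^{-H}\lesssim\rho$. By Markov's inequality, \eqref{compare} and \eqref{good2}, with total probability at least $1-\delta$,
\[
\Err(\hat\beta)+\lambda\|\hat\beta-\beta^*\|_\Hs^2\lesssim\rho .
\]

Finally take the largest $D=2^L$ for which the above bounds on the numbers of curves and readings do not exceed $n$ and $N$. Then $\rho\lesssim\Phi$, with the stated change if $a=c>1$, and $\rho/\lambda=\rho^{2s/(1+2s)}$. If there is no such $D$, then $\Phi\gtrsim1$ and we return $\hat\beta=0$.
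\end{proof}

\subsection{Proof of part \ref{b}}
\begin{proof}
In all constructions $X$ is a centred Gaussian process of finite rank, and $\epsilon$ has density $\frac12e^{-|x|}$. Thus Assumption~\ref{as3} holds, and Lemma~\ref{lem:info} reduces the task to bounding the quantity $\mathcal V$ defined there. We use small positive constants $\nu$ and $\nu'$, chosen in this order. Let $\phi$ be a unit eigenfunction of $T$ for $\tau_1(T)$. We take its representative in $\Hs$, which is bounded.

\medskip\noindent\emph{Construction.} Let $q\ge1$, and let $Q$ be a multiple of $q$ with $Q^c\ge q^{b-a}$. Take $\phi_1,\dots,\phi_q$ from Assumption~\ref{as5}. If $q=1$, take $\phi_1=\phi$ instead, so that the assumption is not needed. The matrix $\Gamma_0=(\ip{\phi_i}{T\phi_j}_{L^2})$ satisfies
\[
q^{-a}\lesssim\tau_j(\Gamma_0)\lesssim j^{-a}\qquad(j\le q).
\]
For a large integer $R$, partition $S$ into the striped sets
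\[
E_l=\{t\in S:\lfloor Rt^{(1)}\rfloor\equiv l\bmod Q/q\},\qquad l=1,\dots,Q/q,
\]
where $t^{(1)}$ is the first coordinate of $t$. With independent standard normal $\xi_{jl}$, let
\begin{equation}\label{hard}
X=\sum_{j,l}\xi_{jl}\psi_{jl},\qquad \psi_{jl}=\nu\,Q^{-c/2}(Q/q)^{1/2}\phi_j\mathbf 1_{E_l}.
\end{equation}
As $R\to\infty$, each $\mathbf 1_{E_l}$ converges weak-$*$ in $L^\infty(S)$ to the constant $q/Q$. Hence $\|\psi_{jl}\|_{L^2}^2\to\nu^2Q^{-c}$. Since $T$ is compact, the matrix $\Gamma$ of Lemma~\ref{lem:finite} converges to
\[
\Gamma_\infty=\nu^2Q^{-c}\,\Gamma_0\otimes\mathbf e\mathbf e^\top ,
\]
where $\mathbf e\in\R^{Q/q}$ is the unit vector with equal positive entries.

The matrix $\Gamma_\infty$ has rank $q$, and $\tau_j(\Gamma_\infty)\lesssim\nu^2q^{a-b}j^{-a}\le\nu^2j^{-b}$ for $j\le q$. The operator $C$ has rank at most $Q$, and its trace tends to $\nu^2Q^{1-c}$. So Assumptions~\ref{as2} and~\ref{as4} hold for small $\nu$ and all large $R$.

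Put
\[
v=\nu'(q^aQ^c)^{-(1+2s)} .
\]
If $\nu'$ is small, then for each $\sigma\in\{-1,1\}^q$ there is $y_\sigma$ with $|y_\sigma|\le1$ and
\[
\Gamma_\infty^{1/2+s}y_\sigma=\sqrt{v/q}\;\sigma\otimes\mathbf e .
\]
Let $\theta_\sigma$ be the vector $\Gamma^{1/2+s}y_\sigma$, rescaled to have length $\sqrt v$. As $R\to\infty$, the scaling factor tends to one and $\theta_\sigma\to\sqrt{v/q}\,\sigma\otimes\mathbf e$. We fix $R$ so large that the following statements hold.
\begin{itemize}
\item By Lemma~\ref{lem:finite}, there are slopes $\beta_\sigma$ that satisfy Assumption~\ref{as1} and $\ip{X}{\beta_\sigma}_{L^2}=\xi^\top\theta_\sigma$.
\item Every squared entry of $\theta_\sigma$ is at most $2v/Q$.
\item If $\sigma$ and $\sigma'$ differ in at least $q/4$ places, then $|\theta_\sigma-\theta_{\sigma'}|^2\ge v/2$.
\end{itemize}
The $\psi_{jl}$ have disjoint supports, so one reading reveals at most one coordinate of $\xi$. Therefore
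\begin{equation}\label{Vbound}
\mathcal V\le\min\{2Nv/Q,\ nv\}.
\end{equation}

\medskip\noindent\emph{One direction.} Take $q=1$ and $Q=\lceil N^{1/(1+c+2sc)}\rceil$. Then $\mathcal V\le2\nu'$. Lemma~\ref{lem:info}(i) gives the lower bound $v\asymp N^{-\alpha/(\alpha+b/c)}$.

\medskip\noindent\emph{Many directions.} Let Assumption~\ref{as5} hold. Put $\gamma'=1+(b-a)/c$ and
\[
q=\big\lceil\min\{n^{1/(\alpha+1)},\,N^{1/(\alpha+\gamma')}\}\big\rceil .
\]
Let $Q$ be the least multiple of $q$ that is at least $q^{(b-a)/c}$. Since $b-a\ge c$, we have $Q\le2q^{(b-a)/c}$. Hence $q^{-\alpha}\lesssim v\le\nu'q^{-\alpha}$, and \eqref{Vbound} gives $\mathcal V\le2\nu'q$.

If $q<32$, apply Lemma~\ref{lem:info}(i) to one pair $\pm\beta_\sigma$. If $q\ge32$, note that a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of the cube, by Hoeffding's inequality. So there are at least $e^{q/8}$ sign vectors at mutual distance at least $q/4$, and Lemma~\ref{lem:info}(ii) applies. In both cases we obtain a lower bound of order
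\[
q^{-\alpha}\asymp n^{-\frac{\alpha}{\alpha+1}}+N^{-\frac{\alpha}{\alpha+\gamma'}} .
\]

\medskip\noindent\emph{Measurement noise.} Let $\varsigma>0$. Take
\[
\varrho=(\varsigma^2/N)^{1/(2+2s)},\qquad X=\nu\sqrt\varrho\,\xi\phi,\qquad v=\nu'\varrho^{1+2s},
\]
with one standard normal $\xi$. By Lemma~\ref{lem:finite}, there are slopes $\pm\beta$ with $\ip{X}{\beta}_{L^2}=\sqrt v\,\xi$ for which both laws lie in $\mathcal P$. Readings at a list $\mathbf t$ of points explain the variance $vx/(1+x)$, where $x=\nu^2\varrho\,\varsigma^{-2}\sum_{t\in\mathbf t}\phi(t)^2$. Thus $\mathcal V\lesssim Nv\varrho/\varsigma^2=\nu'$. Lemma~\ref{lem:info}(i) gives the lower bound $v\asymp(\varsigma^2/N)^{\alpha/(\alpha+b)}$.

We take the largest of the three bounds and recall that $\gamma=\max\{b/c,\gamma'\}$. Only the second bound used Assumption~\ref{as5}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:design}}
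\begin{proof}
We keep the notation of the previous proof, with $q=1$.

(i) Let $Q=\lceil N^{1/(2+2s)}\rceil$, and consider the $Q$ rank-one processes $X^{(l)}=\nu\sqrt Q\,\xi\,\phi\mathbf 1_{E_l}$. As $R\to\infty$, the nonzero eigenvalues of $C$ and $\Lambda$ tend to $\nu^2$ and $\nu^2\tau_1(T)/Q$ respectively. Put $v=\nu'Q^{-(1+2s)}$ and fix a large $R$. For each $l$, Lemma~\ref{lem:finite} gives slopes $\pm\beta$ with $\ip{X^{(l)}}{\beta}_{L^2}=\sqrt v\,\xi$ for which both laws lie in $\mathcal P$.

The responses have the same distribution under all these laws, and hence so do the chosen points. For some $l$, the expected number of points in $E_l$ is at most $N/Q$. A curve that is not read in $E_l$ contributes nothing to $\mathcal V$, so $\mathcal V\le vN/Q\le\nu'$. Lemma~\ref{lem:info}(i) gives the bound $v\asymp N^{-\alpha/(\alpha+b)}$.

(ii) Let $Q=2p$ and $\varrho=Q^c(nQ^c)^{-1/(2+2s)}$. If $\varrho>1$, then $Q^{c(1+2s)}>n$, and the asserted bound is $\lesssim1/n$. It then follows from Lemma~\ref{lem:info}(i) with $X=\nu\xi\phi$ and $v=\nu'/n$, because $\mathcal V\le nv$.

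Let $\varrho\le1$. In \eqref{hard}, replace the coefficient vector $\xi$ by $\Xi^{1/2}\xi$, where $\Xi=I-(1-\varrho)\mathbf e\mathbf e^\top$. This decreases $C$, so Assumptions~\ref{as2} and~\ref{as4} still hold. The matrix of Lemma~\ref{lem:finite} now tends to $\nu^2\tau_1(T)\varrho\,Q^{-c}\mathbf e\mathbf e^\top$. Put $v=\nu'(\varrho Q^{-c})^{1+2s}$. As before, there are admissible slopes $\pm\beta$ with $\ip{X}{\beta}_{L^2}=\xi^\top\theta$, where $|\theta|^2=v$ and $\theta\to\sqrt v\,\mathbf e$ as $R\to\infty$.

The readings of one curve reveal at most $p=Q/2$ coordinates of $\Xi^{1/2}\xi$. The covariance matrix of these coordinates is $\succeq\frac12I$. Their vector of covariances with $\xi^\top\mathbf e$ has squared length at most $\varrho/2$. So they explain at most a fraction $\varrho$ of the variance of $\xi^\top\mathbf e$. There are finitely many sets of coordinates, so for large $R$ each of them explains at most a fraction $2\varrho$ of the variance of $\xi^\top\theta$. Hence $\mathcal V\le2nv\varrho=2\nu'$. Lemma~\ref{lem:info}(i) gives the bound $v\asymp(np^c)^{-\alpha/(\alpha+b)}$.
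\end{proof}

\begin{remark}
In \cite{GS} the eigenvalues of $\Lambda$ are also bounded below by a multiple of $j^{-b}$. Suppose that some centred Gaussian process $X_*$ satisfies this condition and Assumptions~\ref{as2} and~\ref{as4}. Then, with adjusted constants, the last assertion of Theorem~\ref{thm:main}\ref{b} holds in that smaller class too.

Indeed, its proof uses only two slopes $\pm\beta$. Add to $X$ an independent copy of $X_*$ conditioned on $\ip{X_*}{\beta}_{L^2}=0$. Conditioning changes the covariance by an operator of rank at most one, so the sum has $\tau_j(\Lambda)\asymp j^{-b}$. Assumption~\ref{as1} is preserved, by Douglas' range inclusion lemma and the operator monotonicity of $x\mapsto x^{2s}$. The responses are unchanged, an algorithm can simulate the added process, and the loss can only increase.
\end{remark}

\section{Supplementary Results}\label{supp}
The first three lemmas serve the upper bound and use the notation of its proof.

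\begin{lemma}\label{lem:pool}
For every law in $\mathcal P$ the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item For almost every pool, and every nonnegative quadratic form $F$ on $\R^G$,
\[
\E[F(W)^2\mid\mathrm{pool}]\le M\,\big(\E[F(W)\mid\mathrm{pool}]\big)^2 .
\]
\item For $q\ge0$, we have $\E\tail_q(J_G^*J_G)\le\tail_q(T)$ and $\E\tail_q(C_G)\le\tail_q(C)+\varsigma^2$.
\item $\E\eta\lesssim\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Extend $X$ by zero outside $S$, and regard $t\mapsto X(t)$ as a square integrable map into the space of square integrable random variables. Almost surely each $t_g$ is a Lebesgue point of this map. Any linear combination $U$ of the $X(t_g)$ is then a mean square limit of variables $\ip{X}{f}_{L^2}$. Fatou's lemma and Assumption~\ref{as3} give $\E U^4\le M(\E U^2)^2$. If $V$ is an independent centred normal variable, then
\[
\E(U+V)^4=\E U^4+6\,\E U^2\,\E V^2+3(\E V^2)^2\le M\big(\E(U+V)^2\big)^2 .
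\]
This proves (i) when $F$ is the square of a linear form. A general $F$ is a sum of such squares, and Minkowski's inequality applies.

(ii) The function $\tail_q$ is concave, and $\E[J_G^*J_G]=J^*J$. This gives the first bound. Let $P$ be the projection onto $q$ leading eigenfunctions of $C$. The vector $((PX)(t_g))_g$ lies in a subspace of dimension at most $q$ that depends only on the pool. Its mean squared distance from $W$, averaged over the pool, is $\tail_q(C)+\varsigma^2$.

(iii) Given $X$, the vector $Z_G$ is the average of the $G$ independent vectors $W(g)k_{t_g}$. Each has mean $Z$ and second moment at most $\kappa(\|X\|_{L^2}^2+1)$. So $\E\eta\le\kappa(M+1)/G$.
\end{proof}

The next lemma shows that the span of $q$ sampled curves achieves the order that Assumption~\ref{as4} guarantees for $q$ principal components.

\begin{lemma}\label{lem:span}
Let $W$ belong to a curve outside the subsample, and let $q\le m$ be a power of two. Then $\E\|(I-P_q)W\|_G^2\lesssim q^{1-c}+\varsigma^2$.
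\end{lemma}
\begin{proof}
For $0\le i<m$, condition on the pool and on $W_1,\dots,W_i$. Put $\Sigma_i=(I-P_i)C_G(I-P_i)$ and $U=(I-P_i)W_{i+1}$, where $P_0=0$. With the convention $0/0=0$,
\[
\tr\Sigma_i-\tr\Sigma_{i+1}=\frac{\ip{U}{\Sigma_iU}_G}{\|U\|_G^2}.
\]
We have $\E\ip{U}{\Sigma_iU}_G=\tr(\Sigma_i^2)$. By Lemma~\ref{lem:pool}(i),
\[
\E\big[\ip{U}{\Sigma_iU}_G\|U\|_G^2\big]\le M\tr(\Sigma_i^2)\tr\Sigma_i .
\]
The Cauchy--Schwarz inequality now shows that the expected decrease of the trace is at least $\tr(\Sigma_i^2)/(M\tr\Sigma_i)$.

Fix $j\ge1$, and write $x=\tr\Sigma_i$ and $y=\tail_j(C_G)\ge\tail_j(\Sigma_i)$. The $j$ largest eigenvalues of $\Sigma_i$ add up to at least $(x-y)_+$. Hence the expected decrease is at least
\[
\frac{(x-y)_+^2}{Mjx}\ge\frac{x-2y}{Mj}.
\]
Take full expectations and use Lemma~\ref{lem:pool}(ii). The numbers $d_i=(\E\tr\Sigma_i-2\varsigma^2)_+$ satisfy
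\[
d_{i+1}\le\Big(1-\frac1{Mj}\Big)d_i+2j^{-c}.
\]
For $Mc\le q\le m/2$, apply this $q$ times with $j=\lfloor q/(Mc)\rfloor$. We obtain
\[
d_{2q}\le e^{-c}d_q+2Mj^{1-c}\le e^{-c}d_q+Kq^{1-c}
\]
with $K\lesssim1$. We have $d_q\le M$ for all $q$, and $2^{c-1}e^{-c}<\frac12$. Induction over powers of two gives $d_q\lesssim q^{1-c}$. Finally $\E\|(I-P_q)W\|_G^2=\E\tr\Sigma_q$.
\end{proof}

The following argument is that of \cite[Lemma~1]{Krieg}, applied to these random subspaces.

\begin{lemma}\label{lem:recon}
Let $1\le2^r\le D^{b/c}$. The vector $\hat W_r$ uses $O(2^r)$ readings. There is a nonnegative quadratic form $F_r$, determined by the first stage, such that
\[
\E\big[\|W-\hat W_r\|_G^2\mid W,\ \mathrm{first\ stage}\big]\le F_r(W),\qquad \E F_r(W)\lesssim2^{r(1-c)}+\varsigma^2 .
\]
\end{lemma}
\begin{proof}
The number of readings is at most $\sum_{i\le r}\lceil2^{i+c}\rceil$. The vector $\hat W_{r-1}$ lies in the range of $P_{2^r}$. With $w=W-\hat W_{r-1}$, equation \eqref{recon} therefore gives the orthogonal decomposition
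\[
W-\hat W_r=(I-P_{2^r})W+P_{2^r}(w-\mathcal Q_rw).
\]
By \eqref{quad}, the last term has mean squared norm at most $2^{-c}\|w\|_G^2$. So we may take
\[
F_r(W)=2^{-c(r+1)}\|W\|_G^2+\sum_{i=0}^r2^{-c(r-i)}\|(I-P_{2^i})W\|_G^2 .
\]
Lemma~\ref{lem:span} bounds the expectation of this form.
\end{proof}

The last two lemmas serve the lower bounds. Let $X$ be a centred Gaussian process of finite rank, and let $\epsilon$ have density $\frac12e^{-|x|}$. Let $\mathcal B$ be a finite set of slopes with $\Var\ip{X}{\beta}_{L^2}=v$ for all $\beta\in\mathcal B$. For a fixed list $\mathbf t$ of points, define the explained variance
\[
V_\beta(\mathbf t):=\Var\big(\E[\ip{X}{\beta}_{L^2}\mid\text{readings of $X$ at }\mathbf t]\big).
\]
Given an algorithm, let $\mathbf t_i$ be the random list of points at which it reads $X_i$, and put
\[
\mathcal V:=\max_{\beta\in\mathcal B}\ \E_\beta\sum_{i=1}^nV_\beta(\mathbf t_i).
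\]

\begin{lemma}\label{lem:info}
In each of the following cases there is $\beta^*\in\mathcal B$ for which $\Err(\hat\beta)\ge v/8$ with probability at least $\frac14$.
\begin{enumerate}[label=(\roman*)]
\item $\mathcal B=\{\beta,-\beta\}$ and $\mathcal V\le\frac14$.
\item For some $q\ge32$ we have $\#\mathcal B\ge e^{q/8}$ and $\mathcal V\le q/16$, and $\|C^{1/2}(\beta-\beta')\|_{L^2}^2\ge v/2$ for distinct $\beta,\beta'\in\mathcal B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathbb P_\beta$ be the joint law of the random seed, the responses and the readings. The marginal law of the responses does not depend on $\beta\in\mathcal B$. Let $\mathbb P_0$ be the corresponding joint law when the responses have this marginal but are independent of the curves. We claim that
\begin{equation}\label{KL}
\mathrm{KL}(\mathbb P_\beta\,\|\,\mathbb P_0)\le\mathcal V/2 .
\end{equation}

We use the chain rule. The seed and the responses contribute nothing. Consider a step that reads $X_i$. Every choice of the algorithm is a function of the past. So the law of $X_i$ given the past is its law given $Y_i$ and its own earlier readings, with their locations held fixed.

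If the new reading is determined by the earlier readings of $X_i$, the step contributes nothing. Otherwise let $\xi$ be its standardized innovation with respect to those readings. Gaussian regression gives
\[
\ip{X_i}{\beta}_{L^2}=\mu+\theta\xi+\xi' .
\]
Here $\mu$ is a function of the earlier readings, and $\xi'$ is normal and independent of them and of $\xi$. The number $\theta^2$ is the increase of $V_\beta$ at this step.

Let $f$ be the density of $\epsilon+\xi'$. It is a mixture of translates of $\frac12e^{-|x|}$, so $\log f$ is $1$-Lipschitz. Under $\mathbb P_0$, the conditional law of $\xi$ is standard normal. Under $\mathbb P_\beta$, its density with respect to the standard normal law is proportional to $x\mapsto f(Y_i-\mu-\theta x)$.

The Gaussian logarithmic Sobolev inequality \cite{Gross} states that a law with density $e^h$ with respect to the standard normal law has relative entropy at most half its mean of $(h')^2$. Here $|h'|\le|\theta|$, so the step contributes at most $\theta^2/2$. Summing over the steps proves \eqref{KL}.

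Now let $\bar\beta$ be an element of $\mathcal B$ nearest to $\hat\beta$ in the prediction norm. In both cases, $\bar\beta\ne\beta^*$ implies $\Err(\hat\beta)\ge v/8$. We use the standard testing bounds, for which see \cite{Tsybakov}. In case (i), Pinsker's inequality puts $\mathbb P_\beta$ and $\mathbb P_{-\beta}$ within total variation $\frac14$ of $\mathbb P_0$. So every test errs with probability at least $\frac14$ under one of them. In case (ii), by \eqref{KL}, the mutual information between a uniform $\beta^*$ and the data is at most $q/32$. Fano's inequality bounds the average error probability from below by
\[
1-\frac{q/32+\log2}{q/8}>\frac14 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:finite}
Let $X=\sum_{l=1}^Q\xi_l\psi_l$ with independent standard normal $\xi_l$, and let $\Gamma=(\ip{\psi_l}{T\psi_{l'}}_{L^2})$. Then $\Lambda$ and $\Gamma$ have the same nonzero eigenvalues. For every $y\in\R^Q$ with $|y|\le M$, there is a slope $\beta$ that satisfies Assumption~\ref{as1} and $\ip{X}{\beta}_{L^2}=\xi^\top\Gamma^{1/2+s}y$.
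\end{lemma}
\begin{proof}
Define $\Psi:\R^Q\to\Hs$ by $\Psi x=\sum_lx_lJ^*\psi_l$. Then $A=\Psi\Psi^*$ and $\Gamma=\Psi^*\Psi$. Let $\Psi=U\Gamma^{1/2}$ be the polar decomposition, and take $\beta=A^sUy$. Then $\ip{X}{\beta}_{L^2}=\xi^\top\Psi^*\beta$, and $\Psi^*\beta=\Gamma^s\Psi^*Uy=\Gamma^{1/2+s}y$.
\end{proof}

\section{Running Time and an Example}\label{example}
So far only readings have been counted. For regular curves on an interval, the rest of the computation fits into the same order. We charge one unit for each reading, response, value of $k$, uniform random number and operation on real numbers. Following the usual convention, we charge $O(G^3)$ for a symmetric eigenvalue problem of order $G$.

\begin{theorem}\label{thm:time}
Let $S=[0,1]$, $\varsigma=0$, $s=0$, $2\le c\le3$, $a>c$ and $b=a+c$. Suppose that $\|k_t-k_{t'}\|_\Hs^2\le M|t-t'|^{c-1}$. Let $\mathcal P'$ consist of the laws in $\mathcal P$ that satisfy
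\[
\E|X(t)-X(t')|^2\le M|t-t'|^{c-1}\qquad(t,t'\in S).
\]
Then the full-data rate on $\mathcal P'$ can be attained in total time $O\big(n^{\frac{b+b/c}{b+1}}\big)$. No algorithm attains it in a smaller order of time.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Here $\gamma=b/c$ and $\rho=D^{-b}$. We change the pool and the reconstruction. Let $G$ be the least power of two with $G\ge D^{b/c}$, and draw the points $t_g$ independently and uniformly from $[\frac{g-1}G,\frac gG]$. To form $\hat W_r$, split the indices into $2^r$ consecutive blocks of equal size. Read the first coordinate of each block and repeat it over the block.

The proof of Theorem~\ref{thm:main}\ref{a} used the pool and the reconstruction only through Lemmas~\ref{lem:pool} and~\ref{lem:recon}. Parts (i) and (ii) of Lemma~\ref{lem:pool} keep their proofs, because each $t_g$ has a density and averages over the pool are still unbiased. For part (iii), let $t_g'$ be an independent copy of $t_g$. The two H\"older conditions give
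\[
\E\eta=\frac1{2G^2}\sum_g\E\|X(t_g)k_{t_g}-X(t_g')k_{t_g'}\|_\Hs^2\lesssim G^{-c}\le\rho .
\]
Lemma~\ref{lem:recon} holds with $F_r(W)=\|W-\hat W_r\|_G^2$. So the error is again $\lesssim\rho$.

Since $m\lesssim G$, all the linear algebra of the first stage takes time $O(G^3)$. This includes alias tables, from which each sampling point is then drawn in constant time. At level $l$, the vector $\tilde W$ is the sum of a vector with $2^{r_l}\le p_l$ constant blocks and a vector with at most $p_l$ nonzero entries. Multiply these two parts by the first factor of \eqref{summand}, and accumulate them separately over the curves. This takes time $O(p_l)$ per curve. The $\hat\theta_j$ and the update \eqref{update} then take time $O(G^2)$ for each pair $(i,l)$, and there are $O(\log^2G)$ such pairs.

By \eqref{cost} and $c\ge2$, the total time is $\lesssim G^3+D^{b+b/c}\lesssim D^{b+b/c}$. It remains to take $D\asymp n^{1/(b+1)}$.

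\medskip\noindent\emph{Lower bound.} Let $\psi(t)=\min(t,1-t)_+$ and
\[
X=\sum_{l=1}^Q\xi_l\psi_l,\qquad \psi_l(t)=\nu\,Q^{(1-c)/2}\psi(Qt-l+1).
\]
Then
\[
\E|X(t)-X(t')|^2\le2\nu^2Q^{1-c}\min(1,Q|t-t'|)^2\le2\nu^2|t-t'|^{c-1}.
\]
The operator $C$ has rank $Q$ and norm at most $\nu^2Q^{-c}$. Hence $\tau_j(\Lambda)\lesssim\nu^2Q^{-c}j^{-a}\le\nu^2j^{-b}$ for $j\le Q$. For small $\nu$, the process meets all the conditions of $\mathcal P'$.

The entries of $\Gamma$ are at most $\kappa\|\psi_1\|_{L^1}^2\lesssim Q^{-1-c}$ in absolute value. The eigenfunction $\phi$ is continuous. Therefore, for all $Q$ beyond some constant $Q_0$,
\[
\tau_1(\Gamma)\ge\tau_1(T)\sum_l\ip{\psi_l}{\phi}_{L^2}^2\gtrsim Q^{-c}.
\]
A unit eigenvector $y=\Gamma y/\tau_1(\Gamma)$ thus has entries of size $\lesssim Q^{-1/2}$. Put $v=\nu'Q^{-c}$. By Lemma~\ref{lem:finite}, there are admissible slopes $\pm\beta$ with $\ip{X}{\beta}_{L^2}=\sqrt v\,\xi^\top y$.

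As in \eqref{Vbound}, we have $\mathcal V\lesssim Nv/Q$. With $Q=\max\{Q_0,\lceil N^{1/(c+1)}\rceil\}$, Lemma~\ref{lem:info}(i) gives an error $\gtrsim N^{-c/(c+1)}$. The full-data rate therefore requires at least a constant times $n^{(b+b/c)/(b+1)}$ readings.
\end{proof}

The experiment in \cite{GS} uses Brownian motion and the kernel
\[
k(t,t')=\sum_{j\ge1}\frac{2}{(j\pi)^4}\cos(j\pi t)\cos(j\pi t').
\]
This kernel has $a=4$ and satisfies $\|k_t-k_{t'}\|_\Hs^2\le|t-t'|^2/3$. With $c=2$, $b=6$ and $M$ large enough, the class $\mathcal P'$ contains Brownian motion with any slope in the ball of radius $M$ of $\Hs$. On this class, the least time in which the rate $n^{-6/7}$ can be attained has order $n^{9/7}$. The estimator reads about $n^{6/7}$ curves at about $n^{3/7}$ points each, and most curves at only about $n^{1/7}$ points.

\begin{remark}[Concluding Remarks]
The statistical rate of the FLR model depends on $T$ and $C$ only through $\Lambda$. The number of curve values needed to attain it depends on the two operators separately, through \eqref{gamma}. Our lower bounds are minimax statements. The hard covariance varies with $n$ and $N$, and a particular process may be cheaper.

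Several questions remain open. The case $a=c>1$ has a logarithmic gap. The estimator uses the constants of the class. We have not treated bounded predictors that violate Assumption~\ref{as3}. Outside Theorem~\ref{thm:time}, we do not know whether the arithmetic can be reduced to the order of the number of readings.
\end{remark}

\end{document}
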